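# The Complexity of Invariant Gaussian Process Kernels on Finite Spaces of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging an isotropic kernel over a group $H$ of node permutations gives a Gaussian process prior on equivalence classes of graphs. For kernels with positive spectrum, evaluating the average is known to be at least as hard as testing equivalence under $H$. We strengthen this in three ways.

For the full symmetric group, we classify isotropic kernels by two computable integers. Depending on their growth, evaluation is polynomial, equivalent to graph isomorphism, or #W[1]-hard. It is #P-hard when the smaller integer grows polynomially.

For heat and Matérn kernels, we treat every group of order at least $\exp(n^{\varepsilon})$. Evaluation is #P-hard, and NP-hard to approximate within a factor $2^{n^c}$, even when equivalence is easy to test.

Finally, we show that the heat kernel on isomorphism classes becomes efficiently approximable at squared length scale $(1+o(1))\log n$.

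## 1 Introduction

The value of a function on graphs, such as a molecular property, often does not depend on how the nodes are numbered. Borovitskiy et al. (2023) build this invariance into a Gaussian process prior by averaging an isotropic kernel $k$ over a group $H\subseteq S_n$. Inference then requires values of the averaged kernel $k_{/H}$.

Their hardness theorem says that, if the spectrum of $k$ is strictly positive, three values of $k_{/H}$ decide whether two graphs are equivalent under $H$. This is a weak obstruction. Graph isomorphism (GI) has a quasi-polynomial algorithm (Babai, 2016), and for groups such as $S_2\times\dots\times S_2$ equivalence is decidable in polynomial time (Furst et al., 1980). The theorem also says nothing about approximation, which its authors leave as an open direction.

We show that for the usual kernels the real obstruction is a counting problem, and we identify the kernels that escape it.

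### 1.1 Isotropic Kernels

Let $\mathcal V$ be the set of graphs on $[n]=\{1,\dots,n\}$ of one fixed kind: directed or undirected, with loops allowed or forbidden. All results hold for all four kinds. A graph is a subset of the $d=\Theta(n^2)$ possible edges, and $x\oplus y$ denotes symmetric difference.

Borovitskiy et al. (2023) show that the isotropic kernels are those of the form
$$k(x,y)=g(|x\oplus y|),\qquad g(m)=\sum_{j=0}^d\alpha_jG_{d,j}(m),\qquad \alpha_j\ge0,$$
where the Kravchuk polynomials are given by $\sum_jG_{d,j}(m)z^j=(1+z)^{d-m}(1-z)^m$. We call $g$ the *profile* of $k$. A spectral function $\Phi$ gives $\alpha_j=\Phi(2j)$ for the ordinary Laplacian and $\alpha_j=\Phi(2j/d)$ for the normalized ones.

The heat kernel has $\Phi(\lambda)=e^{-\kappa^2\lambda/2}$. Up to scale, its profile is
$$g(m)=q^m,\qquad q=\tanh(\kappa^2/2).\tag{1}$$
The Matérn kernel has $\Phi(\lambda)=(2\nu/\kappa^2+\lambda)^{-\nu}$. Writing this as a Gamma integral gives, up to scale,
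$$g(m)=\int_0^\infty \tau^{\nu-1}e^{-2\nu\tau/\kappa^2}\Big(\frac{1+e^{-2\tau}}2\Big)^d\tanh(\tau)^m\,d\tau.\tag{2}$$
For the normalized Laplacians, replace $\kappa^2$ by $\kappa^2/d$ in (1) and (2).

### 1.2 Invariant Versions and Their Evaluation

The $H$-invariant version of $k$ is
$$k_{/H}(x,y)=\mathbb E_\sigma\, g(|\sigma x\oplus y|),\qquad \sigma\text{ uniform in }H.\tag{3}$$
We fix one kernel and one group for each $n$. The input is the pair $x,y$.

Hardness for GI, NP and #P refers to polynomial-time Turing reductions. We call evaluation *#W[1]-hard* if an oracle for it lets one count the $\ell$-cliques of an $N$-vertex graph in time $f(\ell)N^{O(1)}$, with $f$ computable. Logarithms are natural.

### 1.3 Previous Work and Contribution

The closest result is the theorem of Borovitskiy et al. (2023) stated above. It builds on Gärtner et al. (2003), who prove GI-hardness of complete graph kernels and NP-hardness of a particular subgraph kernel. Later work extends the construction of such kernels to Hamming graphs (Doumont et al., 2025) and to matchings (Eremeev et al., 2026). We know of no later hardness theorem for (3).

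Some extreme cases for $H=S_n$ follow from other work. As $\kappa\to0$, the heat kernel encodes graph edit distance, which is NP-hard (see Grohe et al., 2018). Polynomial profiles of fixed degree are moments of a quadratic assignment objective, which are tractable (Barvinok, 2002). For large $\kappa$, the method of Barvinok and Soberón (2016) approximates sums of this type in quasi-polynomial time.

Several of our tools are borrowed.

- Isolating one term of a linear combination of subgraph counts is in the spirit of Curticapean et al. (2017). Here the kernels for different $n$ are unrelated, so all queries must have the same size.
- Linear equations are encoded by the gadgets of Cai et al. (1992), which O'Donnell et al. (2014) applied to approximate isomorphism. Parameterized hardness of low-weight solutions goes back to Downey et al. (1999).
- Lemma 9 is a constructive version, for groups, of the shattering lemma of Natarajan (1989).
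- The spectral gap proof follows the local-to-global method of Knabe (1988) and Caputo (2008). See Boudou et al. (2006) for related high-temperature estimates.

*Our contributions* are (1) a classification of isotropic kernels on isomorphism classes by the cost of evaluation; (2) #P-hardness and inapproximability of heat and Matérn kernels for every large group; and (3) the approximation threshold of the heat kernel, with a polynomial-time algorithm above it.

## 2 Kernels on Spaces of Isomorphism Classes

In this section $H=S_n$. The Kravchuk polynomial $G_{d,j}$ has degree $j$, and $G_{d,d-j}(m)=(-1)^mG_{d,j}(m)$. Hence $\alpha_j=0$ for all $t\le j\le d-t$ if and only if
$$g(m)=P(m)+(-1)^mQ(m)\quad\text{with polynomials }P,Q\text{ of degree less than }t.$$
We call a function of this form *$t$-band-limited*.

**Definition.** The *bandwidth* $b$ of $g$ is the least $t$ such that $g$ is $t$-band-limited. The *order* $r$ of $g$ is the least $t$ such that $g$ agrees with some $t$-band-limited function on $t\le m\le d-t$.

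Thus $r\le b$. A profile of small order is a sum of two parts, one supported on the extreme frequencies and one on the extreme distances.

Put $Dg(m)=g(m)-g(m+2)$. Treating even and odd $m$ separately shows that
$$g\text{ agrees with a }t\text{-band-limited function on }[a,a']\iff D^tg=0\text{ on }[a,a'-2t].\tag{4}$$
So $b$ and $r$ can be computed from the table of $g$ in polynomial time.

### 2.1 The Classification

**Theorem 1.** *Let $k_n$ be isotropic kernels whose profiles are rational and computable in time $n^{O(1)}$, with bandwidths $b_n$ and orders $r_n$. Exact evaluation of their $S_n$-invariant versions is*

1. *possible in polynomial time if $b_n$ is bounded;*
2. *polynomial-time equivalent to GI if $r_n$ is bounded and $b_n\to\infty$;*
3. *#W[1]-hard if $r_n\to\infty$ at any computable rate;*
4. *#P-hard if $r_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.*

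*In every case it is possible in time $n^{O(r_n+1)}$ with an oracle for GI.*

*Proof.* If $D^tg$ is nonzero far from the ends of its range, padding isolates a subgraph count. Otherwise the profile is locally supported up to a band-limited term, and we encode a decoding problem at the edge of the support. Appendix A gives the full argument. ∎

Up to passing to subsequences, the three behaviors of $(b_n,r_n)$ in parts 1–3 are exhaustive. The growth condition in part 4 is essentially necessary. If $r_n=n^{o(1)}$, Babai's algorithm gives evaluation in time $2^{n^{o(1)}}$, so NP-hardness would put all of NP in such time.

### 2.2 Examples

**Corollary.** *Exact evaluation of invariant heat and Matérn kernels is #P-hard for all positive hyperparameters, even ones depending on $n$, for which the profile is rational and computable in polynomial time.*

*Proof.* By (1) and (2), $g(m)=\int q^m\,d\mu(q)$ for a nonzero positive measure $\mu$ on $(0,1)$. Thus $D^tg(m)=\int q^m(1-q^2)^t\,d\mu>0$. If $r\le d/4$, then (4) would give $D^rg(r)=0$. Hence $r>d/4$. ∎

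The random walk kernel $\Phi(\lambda)=(3d-\lambda)^p$ has $g(p)>0$ and $g(m)=0$ for $m>p$. For $p\le d/4$, its order is therefore $p+1$, by (4). Its spectrum is strictly positive, so $b>d/2$. For fixed $p$, evaluation is equivalent to GI. Positivity of the spectrum alone thus cannot give more than GI-hardness.

## 3 Kernels on General Spaces of Equivalence Classes

We now allow arbitrary groups $H_n\subseteq S_n$, given by generators computable in time $n^{O(1)}$. If $\log|H_n|=n^{o(1)}$, direct summation in (3) takes time $2^{n^{o(1)}}$. For the standard kernels, all substantially larger groups are hard, whatever their structure.

**Theorem 2.** *Take the heat or Matérn kernel with fixed hyperparameters and any of the Laplacians. Suppose that $\log|H_n|\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then computing $k_{/H_n}$ with relative error $2^{-n}$ is #P-hard. Moreover, for some $c>0$, approximating it within a factor $2^{n^c}$ is NP-hard.*

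*Proof.* Every large group can move many points independently. We use these points to count the independent sets of a graph. See Appendix B.1. ∎

### 3.1 Efficient Approximation

Plain Monte Carlo gives a small additive error. But the mean of the invariant heat kernel over $y$ is $((1+q)/2)^d$, so for fixed $\kappa$ such a guarantee is uninformative on most pairs. We therefore ask for a small relative error.

A *Young subgroup* consists of all permutations that preserve each block of a partition of $[n]$. Examples are $S_n$ and the groups that permute atoms of the same type.

**Theorem 3.** *Take the heat kernel (1) and a Young subgroup $H$.*

1. *If $q$ is rational and $\kappa^2\ge\log n+5$, a randomized algorithm computes $k_{/H}(x,y)$ with relative error $\eta$, with probability at least $3/4$, in time polynomial in $n$, $1/\eta$ and the bit length of $q$.*
2. *If $\kappa_n^2\le(1-\varepsilon)\log n$ for a fixed $\varepsilon\in(0,1)$, and no block is a singleton, then for some $c>0$ approximation within a factor $2^{n^c}$ is NP-hard.*

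*Proof.* Part 1 rests on rapid mixing of a weighted transposition chain. Part 2 uses the reduction behind Theorem 2. See Appendix B.2. ∎

## 4 Discussion and Conclusion

An isomorphism oracle suffices to evaluate kernels of bounded order, such as short random walk kernels. Heat and Matérn kernels have order $\Theta(n^2)$ and are #P-hard. Passing to a subgroup with an easy equivalence test does not help while the subgroup stays large. A length scale of about $\sqrt{\log n}$ does help: exact evaluation on isomorphism classes remains #P-hard, but approximation becomes tractable.

Three questions remain. We classify all kernels only for $H=S_n$. We locate the threshold in Theorem 3 only to leading order. We also do not determine the cost of approximating the correlation $k_{/H}(x,y)/\sqrt{k_{/H}(x,x)k_{/H}(y,y)}$ additively.

## A Kernels on Spaces of Isomorphism Classes

Write $K_g$, or just $K$, for the average (3) with $H=S_n$. It is linear in $g$, and nothing in this appendix uses positive semidefiniteness. We assume that $n$ exceeds a suitable absolute constant and that $1\le t\le n$.

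When a simple graph is placed in a directed space, each edge becomes two opposite arcs unless stated otherwise. A *single edge* always occupies one of the $d$ positions, so in a directed space it is one arc. We write $\operatorname{emb}(F,G)$ for the number of injections $V(F)\to V(G)$ that send edges to edges.

The *reflection* $g^*(m)=g(d-m)$ has the same bandwidth and order as $g$. It satisfies
$$K_{g^*}(x,y)=K_g(x,y^{\mathrm c}),\qquad D^tg^*(d-2t-m)=(-1)^tD^tg(m),$$
where $y^{\mathrm c}$ is the complement of $y$. A reduction may therefore replace $g$ by $g^*$.

Given $t$, let **$\rho$ be the largest $m\le d/2$ with $D^tg(m)\ne0$**, if there is one.

**Lemma 4.** *If $t\le a<r$, then, after reflecting if necessary, $\rho$ exists and $\rho\ge a$.*

*Proof.* As $a<r$, no $t$-band-limited function agrees with $g$ on $[a,d-a]$. By (4), $D^tg(m)\neq0$ for some $m\in[a,d-a-2t]$. Both $m$ and $d-2t-m$ are at least $a$, and one of them is at most $d/2$. ∎

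### A.1 The Case of Large $\rho$

**Lemma 5.** *Let $F$ and $G$ be simple graphs with at most $n/5$ vertices each. Suppose that $F$ has $t$ edges and that $\rho\ge2|E(G)|$. With an oracle for $K$, one can compute $\operatorname{emb}(F,G)$ in time $2^{O(t+|V(F)|)}n^{O(1)}$. If $F$ is a matching, time $n^{O(1)}$ suffices.*

*Proof.* Place $G$ on a set $U\subseteq[n]$, obtaining $y$. Fix $A\subseteq E(F)$ and place it with single edges, obtaining $x$. For $W\subseteq V(F)$, let $x[W]$ consist of the edges of $x$ inside $W$. For integers $a$ with $|x[W]|+|y|\le a\le0.6d$, define
$$R_A(W,a)=\sum_{\phi:W\hookrightarrow U}g\big(a-2|\phi(x[W])\cap y|\big).$$
We compute these numbers by induction on $|W|$.

*Padding.* Build a graph $P$ on $[n]\setminus U$ with exactly $a-|x[W]|-|y|$ edges, as follows. Take the largest complete graph within this budget, which leaves $O(n)$ edges. Repeat once on new vertices, which leaves $O(\sqrt n)$ edges. Use disjoint single edges for the rest. This needs $\sqrt{0.6}\,n+O(\sqrt n)<0.8n$ vertices.

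Let $N_i(W')$ count the injections $W'\to[n]\setminus U$ that send exactly $i$ edges of $x[W']$ into $P$. No edge of $y\cup P$ leaves $U$. Sorting injections $W\to[n]$ by the set $W_1$ that they send into $U$ gives
$$\frac{n!}{(n-|W|)!}\,K(x[W],y\cup P)=\sum_{W_1\subseteq W}\sum_iN_i(W\setminus W_1)\,R_A(W_1,a-2i).\tag{5}$$
If $N_i(W\setminus W_1)\ne0$, then $i\le|P|$ and $i\le|x[W\setminus W_1]|$. Hence $a-2i\ge|x[W_1]|+|y|$, and the term is in the allowed range. The choice $W_1=W$ contributes exactly $R_A(W,a)$. All other terms are known by induction, so one query determines $R_A(W,a)$.

*Cost.* To compute the $N_i$, process the components of $P$, including its isolated vertices, one at a time. For each, sum over the subset of vertices sent into it. A complete component receives all edges inside that subset, and a single edge receives at most two vertices and is handled directly. This dynamic program and (5) take time $2^{O(|V(F)|)}n^{O(1)}$.

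*Extraction.* We have $|x|+|y|\le\rho+2t\le0.6d$, and
$$\sum_{A\subseteq E(F)}(-1)^{t-|A|}R_A(V(F),\rho+2t)=D^tg(\rho)\operatorname{emb}(F,G).\tag{6}$$
Indeed, if $\phi$ sends an edge of $F$ to a non-edge, toggling that edge in $A$ cancels the terms of $\phi$. An embedding contributes $\sum_A(-1)^{t-|A|}g(\rho+2(t-|A|))=D^tg(\rho)$. This number is nonzero, so we can divide by it.

*Matchings.* If $F$ is a matching, all quantities above depend on $(A,W)$ only through the number $j$ of edges and the number $u$ of isolated vertices of the graph induced on $W$. There are $O(n^2)$ such types. The number of splits of $W$ that cut $j_0$ edges, put $j_1$ and $j_2$ edges on the two sides, and put $u_1$ of the isolated vertices on the first side is
$$2^{j_0}\binom{j}{j_0,j_1,j_2}\binom u{u_1}.$$
So the dynamic program, (5) and (6) can all be run on types, in polynomial time. ∎

### A.2 The Case of Small $\rho$

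We first cancel the band-limited part of the profile.

**Lemma 6.** *Let $y$ have at least $4t$ isolated vertices, and let $y_j$ be $y$ with $j$ disjoint single edges added on them. Suppose that $|x|+|y|+2t\le d/2$. Suppose also that $|\sigma x\oplus y_j|\ge\rho$ for all $\sigma$ and all $0\le j\le2t$, with strict inequality when $j>0$. Then*
$$\sum_{i=0}^t(-1)^i\binom tiK(x,y_{2i})=D^tg(\rho)\,\Pr_\sigma\big[|\sigma x\oplus y|=\rho\big].$$

*Proof.* By (4) and the choice of $\rho$, we can write $g=g_1+g_2$, where $g_1$ is $t$-band-limited and $g_2$ vanishes on $(\rho,d/2+2t]$. Then $g_2(\rho)=D^tg_2(\rho)=D^tg(\rho)$. By the hypotheses, $g_2$ contributes exactly the right-hand side.

For $g_1$, split the $2t$ added edges into $t$ pairs. For $I\subseteq[t]$, let $y_I$ be $y$ with the pairs in $I$ added. It is isomorphic to $y_{2|I|}$, so $g_1$ contributes
$$\mathbb E_\sigma\sum_{I\subseteq[t]}(-1)^{|I|}g_1(|\sigma x\oplus y_I|).$$
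For fixed $\sigma$, the argument equals $|\sigma x\oplus y|+\sum_{i\in I}s_i$ with $s_i\in\{-2,0,2\}$. On one parity class, $g_1$ is a polynomial of degree less than $t$. The inner sum is a $t$-fold difference of this polynomial, so it vanishes. ∎

Next we need graphs whose approximate symmetries are exact.

**Lemma 7.** *Let $\Gamma_0$ be a simple graph in which no two vertices have the same neighborhood. Form $\Gamma$ by replacing each vertex $a$ with an independent set $V_a$ of more than $2L$ vertices, and each edge with a complete bipartite graph. If $|\sigma\Gamma\oplus\Gamma|\le L$, then some automorphism $\pi$ of $\Gamma_0$ satisfies $\sigma V_a=V_{\pi a}$ for all $a$.*

*Proof.* Call $u$ *clean* if $\sigma$ maps the neighborhood of $u$ onto that of $\sigma u$. At most $2L$ vertices are not clean, so each class $V_a$ contains a clean vertex. Two clean vertices have equal neighborhoods exactly when their images do. They therefore induce a permutation $\pi$ of the classes, and $\pi$ preserves adjacency.

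Now let $u\in V_a$ be arbitrary, with $\sigma u\in V_{\pi a'}$. For any $c$, pick a clean $v\in V_c$. Writing $\sim$ for adjacency,
$$a\sim c\iff u\sim v\iff\sigma u\sim\sigma v\iff a'\sim c.$$
Hence $a=a'$. So $\sigma V_a\subseteq V_{\pi a}$ for all $a$, with equality because $\sigma$ is a bijection. ∎

**Lemma 8.** *There is an absolute constant $C\ge2$ with the following property. Let $F$ be the complete graph on $\ell\ge3$ vertices, let $t=\binom\ell2$, and let $G$ have no isolated vertices. Put $M=2t|E(G)|$. If $n\ge M^C$ and $2t\le\rho<M$, then $\operatorname{emb}(F,G)$ can be computed in time $n^{O(1)}$ with an oracle for $K$.*

*Proof.* **A linear system.** For each edge $e$ of $F$, introduce a block of variables over $\mathbb F_2$, one for each way of sending the ends of $e$ to adjacent vertices of $G$. This gives variables $z_1,\dots,z_M$. Impose two kinds of equations.

- Each block sums to $1$.
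- For $a\in V(F)$, $u\in V(G)$ and edges $e,e'$ at $a$, the variables that send $a$ to $u$ have the same sum in block $e$ as in block $e'$.

Every solution has weight at least $t$. A solution of weight $t$ selects one variable in each block, and these selections agree on shared vertices. The number of solutions of weight $t$ is therefore $\operatorname{emb}(F,G)$.

Find one solution $\zeta$ by Gaussian elimination. If there is none, the answer is zero. Otherwise let $Z$ be the solution space of the homogeneous system. Using partial sums as auxiliary variables, rewrite the homogeneous system as distinct equations of one to three variables each. Their solutions project bijectively onto $Z$, and every variable occurs in some equation.

**A graph with symmetry group $Z$.** Define a colored graph $\Gamma_0$ with the following vertices.

- For each variable $j$, original or auxiliary, take *literal vertices* $(j,0),(j,1)$ and a vertex $c_j$ adjacent to both.
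- For each equation and each satisfying assignment $\xi$ of its variables, take a vertex adjacent to the corresponding literals $(j,\xi_j)$.
- Take one isolated vertex $o$.

All literal vertices share one color. Each $c_j$, each equation, and $o$ receive their own colors.

A color-preserving automorphism fixes every $c_j$, so it acts on literals by $(j,a)\mapsto(j,a+z_j)$. Such a shift extends to the equation vertices exactly when $z$ satisfies the equations, and the extension is unique. These automorphisms thus correspond bijectively to $Z$.

No two vertices have the same neighborhood. Literals of different variables are separated by the $c_j$. The two literals of one variable are separated by the zero assignment of an equation containing it. The remaining vertices are adjacent to pairwise different sets of literals, and to nothing else.

Form $\Gamma$ as in Lemma 7. Give the literal classes size $B=8M+1$. Give the other colors the sizes $B+1,B+2,\dots$, except that $V_o$ takes all remaining vertices of $[n]$. The other classes have $M^{O(1)}$ vertices in total, so $|V_o|\ge4n/5$ if $C$ is large enough. The size of a class now determines its color.

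**The queries.** Let $x$ be $\Gamma$ with one single edge, called a *mark*, inside $V_{(j,0)}$ for each $j\le M$. Let $y$ be $\Gamma$ with one mark inside $V_{(j,\zeta_j)}$ for each $j\le M$, and with $\rho-2t$ disjoint single edges inside $V_o$. The size conditions of Lemma 6 hold.

Suppose that $|\sigma x\oplus y_i|\le\rho$ for some $0\le i\le2t$. The triangle inequality gives
$$|\sigma\Gamma\oplus\Gamma|\le\rho+M+(M+\rho)\le4M.$$
By Lemma 7, $\sigma$ permutes the classes by an automorphism of $\Gamma_0$. This automorphism preserves sizes, hence colors, so it corresponds to some $z\in Z$.

Let $s$ be the number of marks of $x$ not sent to marks of $y$. The $j$th mark can be matched only if $z_j=\zeta_j$. Since $z+\zeta$ solves the original system, $s\ge|z+\zeta|\ge t$. Therefore
$$|\sigma x\oplus y_i|=2s+(\rho-2t)+i\ge\rho+i.$$
This verifies the remaining hypothesis of Lemma 6.

It also shows that the distance from $\sigma x$ to $y$ equals $\rho$ exactly when $\sigma$ corresponds to some $z$ with $|z+\zeta|=t$ and matches all the other $M-t$ marks. For each such $z$, there are $\prod_a|V_a|!$ permutations of the right form. Under a uniform choice among them, these marks are matched independently, each with probability $1/\omega$. Here $\omega=\binom B2$ in undirected spaces and $\omega=B(B-1)$ in directed ones. Hence
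$$\Pr_\sigma\big[|\sigma x\oplus y|=\rho\big]=\operatorname{emb}(F,G)\,\frac{\prod_a|V_a|!}{n!\,\omega^{M-t}}.$$
Lemma 6 gives the left-hand side from $t+1$ queries. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** Put $u=|\sigma x\cap y|$, so that $|\sigma x\oplus y|=|x|+|y|-2u$. A $t$-band-limited function of this distance is a polynomial of degree less than $t$ in $u$. Expand it in the basis $\binom uj$ and use
$$\mathbb E\binom uj=\sum_{A\subseteq x,\ |A|=j}\Pr[\sigma A\subseteq y].$$
Each probability is found by listing the images of at most $2j$ vertices. The total time is $n^{O(t+1)}$, and this argument needs no restriction on $t$. Taking $t=b$ proves part 1.

In general, write $g=g_1+g_2$, where $g_1$ is $r$-band-limited and $g_2$ vanishes on $[r,d-r]$. The sum
$$K_{g_2}(x,y)=\sum_{z\in\mathcal V}g_2(|z|)\Pr[\sigma x=y\oplus z]$$
can be restricted to the $n^{O(r+1)}$ graphs with $|z|<r$ or $|z|>d-r$. Each term counts isomorphisms. Counting isomorphisms reduces in polynomial time to deciding GI (Mathon, 1979), with arcs and loops encoded in the usual way. This proves the last assertion and the upper bound in part 2.

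**Hardness in part 2.** Let $G,G'$ be connected graphs with the same number of edges and the same number $N\ge3$ of vertices. GI reduces to this case. Choose $n\ge5N$ large enough that $b_n>r_n$ and $r_n\le n/20$, and put $t=r_n$. We have $t\ge1$, since order zero forces $g=0$.

By (4), $D^tg$ vanishes on $[t,d-3t]$ but not everywhere. After reflecting if necessary, $\rho$ exists and $\rho<t$. Let $x=G$, and let $y$ be $G'$ together with $\rho$ disjoint single edges on new vertices. Then $|\sigma x\oplus y_j|\ge|y_j|-|x|=\rho+j$, so Lemma 6 applies. It computes $\Pr[\sigma x\subseteq y]$, which is positive exactly when $G$ and $G'$ are isomorphic.

**Part 3.** To count $\ell$-cliques in $G$, delete its isolated vertices and define $F,t,M$ as in Lemma 8. We may assume that $G$ has an edge. Find the least admissible $n\ge M^C$ with $r_n>2t$. It is at most $M^C+f(\ell)$ for a computable $f$. Lemma 4 gives $\rho\ge2t$. Apply Lemma 5 if $\rho\ge M$, and Lemma 8 otherwise. In both cases we obtain $\operatorname{emb}(F,G)$, which is $\ell!$ times the number of cliques.

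**Part 4.** Counting perfect matchings is #P-hard (Valiant, 1979a). Let $G$ have $2t$ vertices and $M\ge t$ edges. Choose $n\ge10t$, polynomial in $M$, with $r_n>2M$. Lemma 4 gives $\rho\ge2M$. Apply Lemma 5 to the matching $F$ with $t$ edges. In polynomial time it returns $\operatorname{emb}(F,G)$, which is $2^tt!$ times the number of perfect matchings of $G$. ∎

## B Kernels on General Spaces of Equivalence Classes

### B.1 The Hardness Result

**Lemma 9.** *Given generators of $H\subseteq S_n$ with $|H|\ge n^{2t}$ and $n\ge2$, one can find in polynomial time distinct points $p_1,p_1',\dots,p_t,p_t'$ with the following property. Every set consisting of one point from each pair $\{p_i,p_i'\}$ lies in the $H$-orbit of $\{p_1,\dots,p_t\}$.*

*Proof.* A *base* of a permutation group is a set whose pointwise stabilizer is trivial. Generators of pointwise stabilizers can be computed in polynomial time (Furst et al., 1980).

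Start with $H^{(0)}=H$ and its base $\Sigma_0=[n]$. At step $i$, let $H^{(i-1)}$ be the pointwise stabilizer of the pairs chosen so far. Its index is at most $n^{2(i-1)}$, so it is nontrivial.

Shrink $\Sigma_{i-1}$ to an inclusion-minimal base of $H^{(i-1)}$. Remove one point $p_i$ and call the remainder $\Sigma_i$. By minimality, some $h_i\ne1$ in $H^{(i-1)}$ fixes $\Sigma_i$ pointwise. It must move $p_i$, and we put $p_i'=h_ip_i$. Then $\Sigma_i$ is a base of $H^{(i)}$, so the construction continues.

The element $h_i$ fixes $p_j,p_j'$ for $j<i$, and fixes $p_j$ for $j>i$. It moves both $p_i$ and $p_i'$, so all the points are distinct. For $a\in\{0,1\}^t$, the product $h_t^{a_t}\cdots h_1^{a_1}$ sends $p_j$ to $p_j$ if $a_j=0$ and to $p_j'$ if $a_j=1$. ∎

**Lemma 10.** *Let $G$ be a graph on $[v]$ with $\iota(G)$ independent sets. Let $0<\beta\le1$, $B=\lceil27v^4\log n/\beta\rceil$ and $t=vB$. Suppose that $|H|\ge n^{2t}$ and that*
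$$0<g(m+1)\le e^{-\beta}g(m)\qquad\text{for }m<\min(d,5t^2).\tag{7}$$
*Then one can construct in polynomial time graphs $x\subseteq y$ such that*
$$\iota(G)\le\Lambda\,\frac{k_{/H}(x,y)}{g(|y|-|x|)}\le\iota(G)\,(1+2\cdot16^{-v}),$$
*where $\Lambda>0$ is the same for all graphs $G$ on $[v]$.*

*Proof.* Split the pairs from Lemma 9 into $v$ groups of $B$ pairs. Let $V_{j,0}$ and $V_{j,1}$ be the unprimed and primed points of group $j$. Let $V_o$ contain all other points.

Let $x$ be the complete graph on $P=\{p_1,\dots,p_t\}$. Let $y$ join every two of the $2t$ chosen points, with two exceptions. It has no edges between $V_{j,0}$ and $V_{j,1}$, and none between $V_{j,1}$ and $V_{j',1}$ when $jj'\in E(G)$.

Each independent set $I$ of $G$ gives a $t$-clique
$$A_I=\bigcup_{j\in I}V_{j,1}\cup\bigcup_{j\notin I}V_{j,0}$$
of $y$. By Lemma 9, it lies in the orbit of $P$. For any $t$-set $A\subseteq[n]$, let $u(A)$ count the pairs in $A$ that are not adjacent in $y$, and let $\delta(A)=\min_I|A\setminus A_I|$. We claim that
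$$u(A)\ge\frac{B}{9v^3}\,\delta(A).\tag{8}$$

Call one of the $2v+1$ classes *heavy* if it contains at least $h=B/(3v)$ points of $A$. Suppose first that $V_o$ is heavy, or that two heavy classes have no edges between them. Then $u(A)\ge h^2$, and (8) follows from $\delta(A)\le vB$.

Otherwise, note that the classes that are not heavy hold fewer than $B$ points of $A$ in total. So there are at least $v$ heavy classes. They are pairwise joined, so their union is some $A_I$. Every point of $A\setminus A_I$ is non-adjacent to an entire heavy class. Thus $u(A)\ge h|A\setminus A_I|$, which again gives (8).

Let $\Lambda$ be the size of the orbit of $P$, and put $m_0=|y|-|x|$. The set $\sigma P$ is uniform on the orbit and determines $\sigma x$. Moreover,
$$m_0+2u(\sigma P)\le m_0+2|\sigma x\setminus y|=|\sigma x\oplus y|\le5t^2.$$
Each $A_I$ therefore contributes exactly $1$ to $\Lambda k_{/H}(x,y)/g(m_0)$. By (7) and (8), a set with $\delta(A)=j\ge1$ contributes between $0$ and $n^{-6vj}$. There are at most $\iota(G)n^{2j}$ such sets. Finally,
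$$\sum_{j\ge1}n^{(2-6v)j}\le\sum_{j\ge1}16^{-vj}\le2\cdot16^{-v}.\qquad∎$$

**Proof of Theorem 2.** We first check that the inequality in (7) holds for $m\le n$ with a constant $\beta$. For the heat kernel this follows from (1).

For the Matérn kernel, consider (2) with either normalization. The range $\tau\ge1/3$ contributes $e^{-\Omega(d)}$. For $m\le n$, the range $1/d\le\tau\le2/d$ contributes at least $d^{-O(n)}$. Since $d=\Theta(n^2)$, the first range accounts for a fraction $o(1)$ of $g(m)$. Outside it, $\tanh\tau\le1/3$. Hence $g(m+1)\le g(m)/2$ for large $n$.

Given $G$ with $v$ large, take $n=v^C$ for a large constant $C$. Then $t=O(v^5\log n)$ satisfies $5t^2\le n$ and $2t\log n\le n^\varepsilon$, so Lemma 10 applies. Apply it to $G$ and to the edgeless graph on $[v]$, which has $2^v$ independent sets. Dividing the two results cancels $\Lambda$ and determines $\iota(G)$ within a factor $1+2\cdot16^{-v}$. This uses four kernel values, because $g(m)=k_{/H}(\varnothing,z)$ whenever $|z|=m$.

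If these values have relative error $2^{-n}$, then the estimate of $\iota(G)\le2^v$ has absolute error below $1/2$. Rounding recovers $\iota(G)$. Counting independent sets, equivalently solutions of monotone 2-CNF formulas, is #P-hard (Valiant, 1979b).

If the values are known within a factor $2^{n^c}$, where $c<1/(2C)$, we obtain $\iota(G)$ within a factor $2^{\sqrt v}$. This is NP-hard by a standard argument (see Roth, 1996). Take a graph with $N$ vertices and independence number $\alpha$, and replace each vertex by $N^2$ non-adjacent copies. Then $v=N^3$ and
$$2^{\alpha N^2}\le\iota(G)\le2^{\alpha N^2+N}.$$
For large $N$, the estimate therefore determines $\alpha$. ∎

### B.2 Proof of Theorem 3

We have $-\log q=2\operatorname{artanh}(e^{-\kappa^2})$.

**Part 2.** Here (7) holds for all $m<d$ with $\beta=n^{\varepsilon-1}$. Also $|H|\ge2^{n/2}$. Take $n=v^C$ with $C>5/\varepsilon$. Then $t=O(v^5n^{1-\varepsilon}\log n)$, so $n^{2t}\le|H|$ for large $v$. The last two reductions in Appendix B.1 now apply unchanged.

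**Part 1.** Now $\beta=-\log q\le1/(50n)$. Put
$$\mathcal E(\sigma)=|\sigma x\oplus y|=\sum_{ij}|x_{ij}-y_{\sigma i,\sigma j}|,$$
where the sum is over the $d$ possible edges. Let $\pi(\sigma)\propto e^{-\beta\mathcal E(\sigma)}$ be a distribution on $H$. We first show how to sample from it.

For a transposition $e$ inside a block, let $P_e$ be the identity minus conditional expectation on the pairs $\{\sigma,\sigma e\}$. It is an orthogonal projection in $L^2(\pi)$, and
$$\langle\phi,P_e\phi\rangle=\sum_{\{\sigma,\sigma e\}}\frac{\pi(\sigma)\pi(\sigma e)}{\pi(\sigma)+\pi(\sigma e)}\big(\phi(\sigma)-\phi(\sigma e)\big)^2.$$
Put $w_e=1/s$ if $e$ lies in a block of size $s$, and let $\mathcal L=\sum_ew_eP_e$. Note that $\sum_ew_e\le n/2$. We claim that
$$\mathcal L^2\succeq\mathcal L/5.\tag{9}$$

*Overlapping transpositions.* For a triple $T$ in one block, the operator $\mathcal L_T=\sum_{e\subset T}P_e$ acts separately on each six-element coset of the symmetric group on $T$. With uniform weights it is half the Laplacian of the complete bipartite graph with three vertices on each side, so its spectral gap is $3/2$.

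On such a coset, $\mathcal E$ varies by at most $6n$. Bound the quadratic form from below using the smallest weight, and the variance from above using the largest. This shows that the gap under $\pi$ is at least $\frac32e^{-6\beta n}\ge1.3$. Hence $\mathcal L_T^2-\mathcal L_T\succeq0.3\,\mathcal L_T$. Within a block of size $s\ge2$, summing over ordered pairs gives
$$\sum_{e\cap f\ne\varnothing}P_eP_f=\sum_eP_e+\sum_T(\mathcal L_T^2-\mathcal L_T)\succeq\big(1+0.3(s-2)\big)\sum_eP_e\succeq0.3\,s\sum_eP_e.$$
So overlapping pairs contribute at least $0.3\,\mathcal L$ to $\mathcal L^2$.

*Disjoint transpositions.* If $e$ and $f$ are disjoint, at most eight terms of $\mathcal E$ involve both. Therefore
$$|\mathcal E(\sigma)-\mathcal E(\sigma e)-\mathcal E(\sigma f)+\mathcal E(\sigma ef)|\le16.$$
On a coset of $\langle e,f\rangle$, the conditional law of $\pi$ is a law $(\pi_{ab})$ of two bits. Put $A=\pi_{00}\pi_{11}$ and $A'=\pi_{01}\pi_{10}$, so that $|\log(A/A')|\le16\beta$. The bits have covariance $A-A'$, and each has variance at least $A+A'$. Their correlation $\gamma$ thus satisfies $|\gamma|\le\tanh(8\beta)\le8\beta$.

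On this coset, $P_e+P_f$ has eigenvalue $0$ on constants, eigenvalues $1\pm\gamma$ on the span of the two centered bits, and eigenvalue $2$ on the remaining direction. Hence $(P_e+P_f)^2\succeq(1-8\beta)(P_e+P_f)$, that is,
$$P_eP_f+P_fP_e\succeq-8\beta(P_e+P_f).$$
So disjoint pairs contribute at least $-8\beta(n/2)\mathcal L\succeq-0.08\,\mathcal L$. This proves (9).

*Sampling.* Consider the chain $I-\mathcal L/n$. It picks $e$ with probability $w_e/n$ and resamples from $\{\sigma,\sigma e\}$ according to $\pi$. With the remaining probability it stays put. The chain is reversible and irreducible, and has nonnegative spectrum. By (9), its gap is at least $1/(5n)$.

A chain of this kind is within total variation distance $\delta$ of stationarity after $\log(1/(\delta\pi_{\min}))/\text{gap}$ steps (Levin and Peres, 2017, Chapter 12). Here $\log(1/\pi_{\min})\le n\log n+\beta d$. So $O(n^2\log n+n\log(1/\delta))$ steps suffice. The same bound holds for every smaller $\beta\ge0$.

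*Estimation.* Put $q_j=1-(1-q)j/n$ and $Z_j=\mathbb E_\sigma\,q_j^{\mathcal E(\sigma)}$, with $\sigma$ uniform in $H$. Then $Z_0=1$ and $Z_n=k_{/H}(x,y)$. The ratio $Z_{j+1}/Z_j$ is the mean of $(q_{j+1}/q_j)^{\mathcal E}$ under the distribution proportional to $q_j^{\mathcal E}$, from which we can sample.

Since $1-q\le1/(50n)$ and $\mathcal E\le n^2$, this random variable lies in $[1/2,1]$. Take $\delta$ to be a small constant times $\eta/n$. By Hoeffding's inequality, $O(n^2\eta^{-2}\log n)$ independent runs estimate each ratio with relative error $\eta/(2n)$ and failure probability at most $1/(4n)$. For $\eta\le1$, the product of the $n$ estimates then has relative error at most $\eta$ with probability at least $3/4$. ∎
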